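# The minimax probability of error when selecting factors and collapsing levels in ANOVA

Claude

*Autonomous unpublished manuscript*

SUMMARY. The oracle theorem of Bondell and Reich states that, for fixed effects and a fixed number of levels, the structure of an additive ANOVA model can be identified with error probability tending to zero. This paper determines how small that probability can be made when distinct effects differ by a prescribed gap and the number and sizes of the groups are unknown. For balanced designs with normal errors and any numbers of factors and levels, the minimax error probability is found up to a factor $1+o(1)$ as the standardized gaps grow. Its constant is given by the largest eigenvalue of a Fibonacci cube, and a polynomial-time rule attains it within any prescribed factor above one. The formula extends to an unknown smooth error density with all moments, with inverse Fisher information replacing the variance. This extension treats one factor of a sufficiently replicated balanced design, at standardized gaps of order at most $\sqrt{\log n}$. For arbitrary full-rank designs, a second rule satisfies a finite-sample oracle bound, which is optimal up to a constant for normal errors and a fixed number of levels.

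KEY WORDS: ANOVA; Fibonacci cube; Fisher information; Grouping; Minimax risk; Oracle property.

## 1. Introduction

An analysis of variance is easiest to interpret when it divides the levels of each factor into groups with a common effect. A factor with only one group can then be dropped. Tukey (1949) formed such groups from the gaps between ordered means. Bondell and Reich (2009) formed them by penalizing pairwise differences, in the procedure called CAS-ANOVA. Their main theorem says that an adaptive version finds the true structure with probability tending to one, and has the limiting distribution of least squares on that structure. The effects and the number of levels are fixed, and no rate is given. Gertheiss and Tutz (2010) and Chiquet, Gutierrez and Rigaill (2017) obtain results of the same kind.

Later work lets the number of levels grow. For one factor with groups of comparable prevalence, Stokell, Shah and Tibshirani (2021) recover the oracle estimator at a separation of optimal order. With several factors, they show that it is a blockwise optimum of their criterion. Wang et al. (2022) give conditions for grouping regression coefficients that are necessary and sufficient up to constants. Behdin et al. (2026) prove recovery for several factors, with normal errors and nonzero groups of comparable size. Their error bound is an unspecified negative power of the number of levels. These papers also treat models with more parameters than observations, but they do not determine the best constant in the separation or the best error probability.

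Sharper results exist for related problems. Chen and Yang (2021) find the first-order recovery threshold for normal mixtures with a known number of components. Butucea et al. (2018) find the minimax Hamming risk of variable selection.

This paper finds the minimax error probability for collapsing levels. Suppose that factor $j$ of a balanced design has $p_j$ levels, and that its distinct effects differ by at least $2t_j$ standard errors of a difference. With normal errors and $\min_j t_j\to\infty$, the smallest possible worst-case error probability is

$$\{1+o(1)\}\Big[1-\exp\Big\{-\sqrt2\sum_j\lambda_{p_j}\bar\Phi(t_j)\Big\}\Big].\tag{1}$$

Here $\bar\Phi$ is the normal upper tail, and $\lambda_m$ is the largest eigenvalue of an explicit graph. The formula holds whether the numbers of levels are fixed or growing. It yields a necessary and sufficient condition for uniform selection consistency, and the limiting probability of success at the boundary of that condition.

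The procedures are described in §2, and their computation and tuning in §3. The theorems, including those for unbalanced designs and non-normal errors, are in §4. Two examples follow in §5. Proofs are in Appendix A.

## 2. Collapsing levels at a prescribed gap

### 2.1 *The procedure*

Consider the additive model

$$y_i=\mu+\sum_{j=1}^J\beta_{j,k_j(i)}+\varepsilon_i\quad(i=1,\dots,n),\qquad\sum_{k=1}^{p_j}\beta_{jk}=0,$$

where observation $i$ has level $k_j(i)$ of factor $j$, and $p_j\ge2$. The errors are independent and identically distributed with mean zero and variance $\sigma^2$. The design has full rank, meaning that all within-factor differences are estimable. Let $\hat\beta$ be the least squares estimator, and let $\sigma^2v_j$ be the largest variance of a difference $\hat\beta_{jk}-\hat\beta_{jm}$.

The structure is $\mathcal A=\{(j,k,m):\beta_{jk}\ne\beta_{jm}\}$, and $\mathcal A_n$ denotes an estimate of it. Given gaps $g_j>0$, let $\mathcal B$ be the set of parameters for which every nonzero difference in factor $j$ has absolute value at least $g_j$. This is an indifference zone in the sense of Bechhofer (1954). Define

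$$t_j=\frac{g_j}{2\sigma\sqrt{v_j}},\qquad R=\inf_{\mathcal A_n}\sup_{\mathcal B}P(\mathcal A_n\ne\mathcal A).$$

The infimum covers all procedures, including those that know the error distribution.

Each rule below groups the levels of every factor, and so defines $\mathcal A_n$. The effects are then estimated by least squares on the collapsed design, giving $\tilde\beta$. This is the CAS-ANOVA program with bound zero and with weight one for pairs in the same estimated group and zero otherwise.

The *neighbor rule* applies to any design. Within factor $j$, put
$$N_k=\{m:|\hat\beta_{jk}-\hat\beta_{jm}|<g_j/2\}.$$
Link $k$ and $m$ if $|N_k\cap N_m|>|N_k\cup N_m|/2$, and take the connected components as groups. Clustering by shared neighbors is due to Jarvis and Patrick (1973). Its analysis here resembles that of clean clusters in Bansal, Blum and Chawla (2004).

### 2.2 *Choosing the thresholds*

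Call the design *balanced* if each level of factor $j$ occurs $r_j=n/p_j$ times, and each pair of levels from different factors $j,j'$ occurs $n/(p_jp_{j'})$ times. Equally replicated factorials and Latin squares are examples. Then $v_j=2/r_j$, and the least squares differences are differences of marginal means.

In such a design, the hardest decision is whether two levels form one group of size two or two groups of size one. Neighboring decisions of this kind interact, since a level cannot belong to two pairs. The best threshold for one decision therefore depends on the others.

Record a pairing of adjacent levels among $m$ ordered levels as a binary string of length $m-1$ with no two consecutive ones. Let $\mathcal F_m$ be the graph on these strings in which two strings are adjacent when they differ in one entry. This is a Fibonacci cube (Hsu, 1993). Its adjacency matrix is also the PXP Hamiltonian of Turner et al. (2018). Let $\lambda_m$ be its largest eigenvalue and $u_m$ the corresponding positive unit eigenvector. Thus $\lambda_1=0$, $\lambda_2=1$ and $\lambda_3=\sqrt2$.

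PROPOSITION. *For $m,m'\ge1$,*
$$\lambda_m+\lambda_{m'}\le\lambda_{m+m'}\le\lambda_m+\lambda_{m'}+1.$$
*Consequently $m/3\le\lambda_m\le m$ for $m\ge2$, the limit $\kappa=\lim\lambda_m/m$ exists, and $\lambda_m/m\le\kappa\le(\lambda_m+1)/m$ for every $m$.*

The *gap rule* treats one factor at a time, so the subscript $j$ is dropped. Its inputs are the level means $z_1,\dots,z_p$, an estimate $\hat s^2$ of their variance, the gap $g$, and an integer $b\ge2$.

*Step 1.* Sort the means, and cut the list into fragments at every spacing larger than $0.27g$. Visit the fragments with at least two levels in decreasing order of size. If no level of the current fragment has been assigned, form a group from all unassigned levels at distance less than $g/2$ from the fragment's mean. At the end, keep the groups with at least three levels.

*Step 2.* Let the $m$ remaining levels have sorted spacings $d_1,\dots,d_{m-1}$. Put $d_0=d_m=\infty$ and $\tilde x_i=1\{d_i<g/2\}$. Divide these levels into consecutive blocks of size $b$, the last possibly smaller.

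For a spacing $i$ inside a block of size $m'$, take the part of $\tilde x$ inside that block and set entry $i$ to zero or one, obtaining $x^0$ or $x^1$. If both lie in $\mathcal F_{m'}$, put

$$\ell_i=\log\{2u_{m'}(x^1)^2/u_{m'}(x^0)^2\}.\tag{2}$$

In all other cases, including spacings between blocks, put $\ell_i=\log2$. Let $c_i$ be $2\hat s^2\ell_i/g$, truncated to $[-g/100,g/100]$. Join the two levels at spacing $i$ if

$$d_i<g/2+c_i\quad\text{and}\quad d_i<\min(d_{i-1},d_{i+1}).\tag{3}$$

Every other level forms its own group.

## 3. Computation and tuning

### 3.1 *Computation*

After one least squares fit, the neighbor rule takes $O(p_j^3)$ operations for factor $j$. For fixed $b$, the gap rule takes $O(p_j^2)$. The vectors $u_1,\dots,u_b$ do not depend on the data. The tuning constant $g_j$ is the smallest difference that the investigator needs to detect.

For normal errors, the gap rule is applied to the marginal means of $y$, with $\hat s^2=\hat\sigma^2/r_j$. Here $\hat\sigma^2$ is the residual mean square, on $\nu=n-1-\sum_j(p_j-1)$ degrees of freedom.

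### 3.2 *Tuning to an unknown error density*

For other errors, the responses are first adjusted by an estimated score. This is the one-step method of adaptive estimation (Bickel, 1982). Trigonometric score estimates go back to Beran (1974), and the quadratic criterion used here to Cox (1985); see also Feng et al. (2024).

Let $\hat y_i$ and $\hat\varepsilon_i$ be the least squares fitted values and residuals. Put $N=\lceil\exp\sqrt{\log n}\rceil$. Let $B(x)$ be the vector with entries $1$, $\cos(lx/N)$ and $\sin(lx/N)$, for $1\le l\le N^2$. Define

$$\hat\Gamma=\frac1n\sum_iB(\hat\varepsilon_i)B(\hat\varepsilon_i)^T+\frac{\mathrm{Id}}N,\qquad\hat\gamma=\frac1n\sum_iB'(\hat\varepsilon_i),\qquad\hat\alpha=\hat\Gamma^{-1}\hat\gamma,\qquad\hat I=\hat\alpha^T\hat\gamma.$$

The *scored gap rule* is the gap rule applied to the marginal means of $\hat y_i+\hat\alpha^TB(\hat\varepsilon_i)/\hat I$, with $\hat s^2=1/(r_j\hat I)$. If $\hat I=0$, the ordinary gap rule is used.

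## 4. Oracle and minimax properties

The first result is a finite-sample oracle property. Let $Q_j(x)$ be the maximum over ordered pairs $k\ne m$ of
$$P\{(\hat\beta_{jk}-\hat\beta_{jm})-(\beta_{jk}-\beta_{jm})\ge x\}.$$

THEOREM 1. *For every full-rank design, the following hold.*

*a. The neighbor rule satisfies*
$$\sup_{\mathcal B}P(\mathcal A_n\ne\mathcal A)\le8\sum_jp_j\sum_{l\ge1}Q_j\{(l-\tfrac12)g_j\}\le\pi^2\sum_j\frac{p_j}{t_j^2}.\tag{4}$$
*The same bounds apply to the probability that $\tilde\beta$ differs from the oracle least squares estimator.*

*b. For normal errors,*
$$\max_j\bar\Phi(t_j)\le R\le9\sum_jp_j\bar\Phi(t_j),$$
*and the neighbor rule satisfies the upper bound.*

Suppose that the effects and the numbers of levels are fixed, and that least squares is root-$n$ consistent, as the proof of Bondell and Reich requires. Taking $g_j=n^{-1/4}$ in part (a) gives both conclusions of their theorem for $\tilde\beta$. Part (b) gives the exact order of $R$ in any design with a bounded total number of levels.

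The main result identifies the constant, with no restriction on $J$ or the $p_j$.

THEOREM 2. *Consider any sequence of balanced designs with normal errors and $\min_jt_j\to\infty$. Put $\tau=\sqrt2\sum_j\lambda_{p_j}\bar\Phi(t_j)$.*

*a. $R=\{1+o(1)\}(1-e^{-\tau})$.*

*b. If $\nu\to\infty$, then for each fixed $b$ the gap rule satisfies*
$$\sup_{\mathcal B}P(\mathcal A_n\ne\mathcal A)\le\{1+3/b+o(1)\}R.$$
*The term $3/b$ can be omitted if $b\ge\max_jp_j$. The same bound applies to the probability that $\tilde\beta$ differs from the oracle least squares estimator.*

Together, Theorems 1 and 2 show that uniform selection consistency is possible in a balanced normal model if and only if $\sum_jp_j\bar\Phi(t_j)\to0$.

For non-normal errors, assume the following.

(F) The errors have a fixed positive density $f$, with mean zero and all moments finite. The function $\log f$ has three continuous derivatives, of which the second and third are bounded.

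The logistic density satisfies (F). So do centered finite mixtures of normals with a common variance, which may be skewed or multimodal. Let $I=\int(f')^2/f$. Recall that $1/I\le\sigma^2$, with equality only for normal errors.

THEOREM 3. *Assume (F) and a balanced design, and put $h=\{1+\sum_j(p_j-1)\}/n$. Consider a factor $j$ such that $h\sqrt{r_j}\le n^{-\delta}$ for a fixed $\delta>0$. Suppose that $t=g_j\sqrt{r_jI/8}$ tends to infinity and is $O(\sqrt{\log n})$. Let $R_j$ be the minimax probability, over $\mathcal B$ and with $f$ known, of grouping the levels of this factor incorrectly.*

*a. $R_j=\{1+o(1)\}\big[1-\exp\{-\sqrt2\lambda_{p_j}\bar\Phi(t)\}\big]$.*

*b. For each fixed $b$, the scored gap rule, which does not use $f$, has worst-case error probability at most $\{1+3/b+o(1)\}R_j$ for this factor.*

The design condition holds for every factor when the total number of levels is fixed. For fixed $J$, it holds for the factor with the most levels whenever that number is at most $n^{1-c}$ for some $c>0$.

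## 5. Examples

### 5.1 *A factor with two levels*

Take a balanced one-way normal layout with two levels, and let $d$ be the difference of the means. The adaptive CAS-ANOVA, with deterministic penalty parameter $\omega_n$ in its Lagrangian form, estimates the difference by
$$\operatorname{sign}(d)\{|d|-2\omega_n/(3n|d|)\}_+.$$
Its oracle limit distribution requires $\omega_n=o(\sqrt n)$. When the effects are equal, it then separates them with probability
$$2\bar\Phi\big(\sqrt{\omega_n/6}/\sigma\big)=\exp\{-o(\sqrt n)\}.$$

For a fixed gap $g$, the gap rule has the oracle limit distribution throughout $\mathcal B$. Its worst-case error probability is $\{\sqrt2+o(1)\}\bar\Phi\{g\sqrt n/(4\sigma)\}$, which is exponentially small in $n$.

### 5.2 *A factor with many levels*

Take a one-way normal layout with $p\to\infty$ levels and $r$ observations per level. Suppose that, for a fixed real $x$,

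$$rg^2/\sigma^2=16\log p-8\log\log p+16x+o(1).$$

Then $p\bar\Phi(t)\to e^{-x}/(2\sqrt\pi)$. By Theorem 2, the best guaranteed probability of finding the structure tends to

$$\exp\big(-\kappa e^{-x}/\sqrt{2\pi}\big).$$

In particular, the critical gap is asymptotic to $4\sigma\sqrt{\log p/r}$. Under (F), if $r\ge p^c$ for some $c>0$, Theorem 3 gives the same conclusions with $1/I$ in place of $\sigma^2$.

## 6. Discussion

Formula (1) replaces a consistency statement by an asymptotically exact error probability. The proof also locates the difficulty. When $\tau$ is bounded, groups of three or more levels contribute negligibly to the minimax error, and the constant comes from competition between pairs and single levels.

The results have several limits. They concern the rules of §2 and §3, rather than the original adaptive weights, and optimality is relative to the chosen gaps. Full rank is required, so models with more parameters than observations are excluded. The exact constant is proved only for balanced designs, and Theorem 3 treats one factor at a time. The constant for a general unbalanced design remains open.

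## Appendix A

*Proof of the Proposition.*

The strings in $\mathcal F_{m+m'}$ with a zero in position $m$ form the Cartesian product of $\mathcal F_m$ and $\mathcal F_{m'}$. The whole graph is a subgraph of the product of these two graphs and a single edge. Largest eigenvalues add under Cartesian products and cannot increase on passing to a subgraph. This proves both inequalities, and hence $\lfloor m/2\rfloor\le\lambda_m\le m-1$. The claims about $\kappa$ follow from Fekete's lemma, since $\lambda_m$ is superadditive and $\lambda_m+1$ is subadditive. ∎

*Proof of Theorem 1a.*

Fix a factor and drop its subscript. For a true group $G$, put $D(G)=\sum_{k\in G}|N_k\triangle G|$. Order the true groups by their effects.

Let $k\in G$. If $m\in G$, then $P(m\notin N_k)\le2Q(g/2)$. If the group of $m$ is $l$ places from $G$, then $P(m\in N_k)\le Q\{(l-\frac12)g\}$. For each $m$ there are at most two groups at distance $l$. Summing over $G$ and then over $m$ gives

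$$E\sum_G\frac{D(G)}{|G|}\le4p\sum_{l\ge1}Q\{(l-\tfrac12)g\}.$$

By Markov's inequality, $D(G)<|G|/2$ for every $G$, except with probability at most twice the right side.

On that event, take distinct levels $k\in G$ and $m\in G'$. Put
$$a=|G\setminus N_k|+|G'\setminus N_m|,\qquad a'=|N_k\setminus G|+|N_m\setminus G'|.$$
If $G=G'$, then $a+a'<|G|/2$, and
$$2|N_k\cap N_m|\ge2(|G|-a)>|G|+a'\ge|N_k\cup N_m|.$$
If $G\ne G'$, then $a+a'<(|G|+|G'|)/2$, and
$$2|N_k\cap N_m|\le2a'<|G|+|G'|-a\le|N_k\cup N_m|.$$
Thus exactly the correct pairs are linked. Summing over factors proves the first inequality in (4).

Chebyshev's inequality gives $Q\{(l-\frac12)g\}\le(2l-1)^{-2}t^{-2}$, which proves the second. On $\{\mathcal A_n=\mathcal A\}$, the estimator $\tilde\beta$ is the oracle estimator by definition. ∎

*Proof of Theorem 1b.*

The upper bound is trivial if some $t_j<1$. For $x\ge t\ge1$, one has $\bar\Phi(x)\le\bar\Phi(t)e^{-(x^2-t^2)/2}$. Hence $\sum_l\bar\Phi\{(2l-1)t\}\le1.02\,\bar\Phi(t)$, and (4) gives the bound.

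For the lower bound, take a pair in factor $j$ whose estimated difference $a^Ty$ has $\|a\|^2=v_j$. Make its effects equal, and make all other differences very large. The vector $a$ lies in the model space. Adding $g_ja/v_j$ to the mean vector separates this pair by $g_j$, and both parameters lie in $\mathcal B$. The two mean vectors are $2\sigma t_j$ apart, so the two error probabilities of any procedure sum to at least $2\bar\Phi(t_j)$. ∎

Theorem 2 rests on two lemmas about a single factor. In both,
$$t=g/(\sqrt8\,s)\to\infty,\qquad q=\bar\Phi(t).$$
Constants $C$ may depend on $b$. Repeated use is made of

$$\bar\Phi(t+y/t)=\{1+o(1)\}qe^{-y},\quad\text{uniformly for bounded }y.\tag{5}$$

LEMMA 1. *Apply the gap rule to $z_k=c+\beta_k+\xi_k+e_k$, $k=1,\dots,p$. Here distinct effects differ by at least $g$, the $\xi_k$ are independent $N(0,s^2)$, and $c$ and the $e_k$ are arbitrary random variables. Suppose that $\tau_0=\sqrt2\lambda_pq$ is bounded. The following hold uniformly in $p$ and $\beta$.*

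*(i) Let $\eta\to0$ and $\Omega=\{\max_k|e_k|\le\eta s/t,\ |\hat s^2/s^2-1|\le\eta\}$. Then*
$$P(\text{error},\Omega)\le1-\exp[-\{1+3/b+o(1)\}\tau_0].$$
*The term $3/b$ can be omitted if $b\ge p$.*

*(ii) If all $e_k=0$ and $\hat s^2=ws^2$ for a nonrandom $w\ge0$, then $P(\text{error})\le Ce^{Cw}\tau_0$.*

*Proof.* Put $\zeta_k=\xi_k+e_k$, and let $\bar\zeta_S$ be its average over a set $S$. List the levels in true groups of size at most two by increasing effect, breaking ties in a fixed way. Consider five conditions.

1. $|\zeta_k|<0.36g$ for every $k$.
2. In each true group of size at least three, three levels fixed in advance have pairwise differences $|\zeta_k-\zeta_{k'}|<0.52g$.
3. If a true group has $|G|\ge50$, then $|\bar\zeta_S|<0.1g$ for every $S\subseteq G$ with $|S|\ge|G|/3$.
4. If $|G|<50$, then $|\zeta_k-\bar\zeta_S|<g/2$ for every $S\subseteq G$ with $|S|\ge2$. Here $k$ ranges over $G$ and over the adjacent true groups of size less than 150.
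5. For any two distinct pairs $\{k,k'\}$ and $\{l,l'\}$ within $b+4$ consecutive places of the list, $|\zeta_k-\zeta_{k'}|+|\zeta_l-\zeta_{l'}|<0.96g$.

For a fixed vector $a$,
$$P(|a^T\xi|\ge xg)\le2e^{-\rho t^2/2},\qquad\rho=8x^2/\|a\|^2.$$
Conditions 1, 2, 4 and 5 involve at most $Cp$ linear forms. Their squared norms are at most $1$, $2$, $3/2$ and $6$, so their values of $\rho$ exceed $1.036$, $1.08$, $1.33$ and $1.22$, respectively.

In both parts of the lemma, the $e_k$ change the thresholds by only $o(g)$ on the event considered. For large $t$, a union bound for condition 3 in a group $G$ gives
$$2\{2\exp(-0.026t^2/2)\}^{|G|}\le C\exp(-1.3t^2/2).$$
Failure of any of the five conditions therefore contributes at most $Cp\exp(-1.03t^2/2)=o(\tau_0)$. Assume from now on that they hold.

*Step 1 is correct.* By condition 1, the true groups appear in their correct order and are more than $0.28g$ apart. Each fragment thus lies in one true group. A true group spans less than $0.72g$, so it has at most three fragments. By condition 2, a group of size at least three has two means within $0.26g$, and hence a fragment of size at least two.

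Suppose inductively that every group formed so far is a true group, and let $S\subseteq G$ be the next fragment used. Then $S$ is a largest fragment among the unassigned levels, so $|S|\ge|G|/3$.

If $|G|\ge50$, conditions 1 and 3 give $|\zeta_k-\bar\zeta_S|<0.46g$ for all $k$, so exactly $G$ is selected. If $|G|<50$, every unassigned true group has at most $3|S|<150$ levels. Condition 4 then includes all of $G$ and excludes its unassigned neighbors. More distant groups are excluded by condition 1.

Step 1 therefore keeps exactly the true groups of size at least three.

*Errors in Step 2.* The true pairing of the $m$ remaining levels is a string $x\in\mathcal F_m$ determined by $\beta$. Their sorted order differs from the fixed list only by exchanges within true pairs. Let $\Delta_i$ be the absolute difference of the two values of $\zeta$ at spacing $i$. Then $d_i=\Delta_i$ if $x_i=1$, and $d_i\ge g-\Delta_i$ if $x_i=0$.

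If $x_i=1$, condition 5 gives $d_{i\pm1}>d_i$. The second requirement in (3) thus holds at every true pair and fails at every spacing next to one. Call $i$ *free* if changing $x_i$ gives another string in $\mathcal F_m$. An error can occur only at a free spacing, and only through the first requirement in (3).

Such an error forces $\Delta_i\ge0.49g$. By condition 5, all other spacings in the same block then have $\Delta<0.47g$, so $\tilde x$ agrees with $x$ there. Consequently $\ell_i$ equals its nonrandom value computed from $x$. In the rest of the proof, $\ell_i$ denotes this value, which is bounded for fixed $b$.

A free spacing lies within a true pair or between two true single levels. Its levels $k,k'$, labelled so that $\beta_k\le\beta_{k'}$, are therefore nonrandom. Put $Z_i=(\xi_k-\xi_{k'})/(\sqrt2s)$. On $\Omega$, an error at $i$ implies the event

$$E_i=\begin{cases}\{|Z_i|\ge t+\ell_i/(2t)-C\eta/t\},&x_i=1,\\ \{Z_i\ge t-\ell_i/(2t)-C\eta/t\},&x_i=0.\end{cases}$$

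By (5), its probability is asymptotic to $2qe^{-\ell_i/2}$ in the first case and to $qe^{\ell_i/2}$ in the second.

Within a block of size $m'$, let $x'$ be the true string, and let $x''$ be that string with entry $i$ changed. By (2), both cases give

$$P(E_i)=\{1+o(1)\}\sqrt2q\,u_{m'}(x'')/u_{m'}(x').$$

By the eigenvalue equation, these ratios sum to at most $\lambda_{m'}$ over the free spacings of the block. A free spacing between blocks contributes $\{1+o(1)\}\sqrt2q$. There are at most $p/b\le3\lambda_p/b$ such spacings, and none if $b\ge p$. The Proposition now gives

$$\sum_iP(E_i)\le\{1+3/b+o(1)\}\tau_0.$$

Each $E_i$ is independent of the family $\{E_l:|l-i|>1\}$. The Poisson approximation of Arratia, Goldstein and Gordon (1989, Theorem 1) therefore gives

$$\Big|P\Big(\bigcap_iE_i^c\Big)-e^{-\sum_iP(E_i)}\Big|\le\sum_{|i-l|\le1}P(E_i)P(E_l)+\sum_{|i-l|=1}P(E_i\cap E_l).$$

The first sum is $O(pq^2)$. The second is $O\{p\exp(-1.2t^2/2)\}$, by the calculation for condition 5. Both are $o(\tau_0)$. Since $\tau_0$ is bounded, (i) follows.

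For (ii), an error at a free spacing requires $|Z_i|\ge t-y$, where $y=\min(Cw/t,t/50)$. The normal hazard rate is at most $t+1$ on $[0,t]$. This event thus has probability at most $2qe^{(t+1)y}\le2qe^{2Cw}$, and a union bound finishes the proof. ∎

The next lemma uses the square of a principal eigenvector as a prior. The same device, with a differential operator, appears for a bounded normal mean in Bickel (1981).

LEMMA 2. *Fix $m\ge2$, and observe $z\sim N(\theta,s^2\mathrm{Id}_m)$. There is a finite prior on vectors $\theta\in[g,mg]^m$, with distinct entries at least $g$ apart, whose Bayes error for the partition of the entries is at least $\{1-o(1)\}\sqrt2\lambda_mq$.*

*Proof.* For $x\in\mathcal F_m$, start from $(g,2g,\dots,mg)$. Whenever $x_i=1$, replace entries $i$ and $i+1$ by $(i+\frac12)g$. The resulting vector has $m!/2^{|x|}$ distinct permutations, where $|x|=\sum_ix_i$. Give each of them mass
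$$\pi_\theta=2^{|x|}u_m(x)^2/m!.$$
These masses sum to one.

Call $\{\theta,\theta'\}$ a link if $\theta'$ is obtained by replacing two entries $ig$ and $(i+1)g$ of $\theta$ by their average. Linked vectors have different partitions, and they are at distance $g/\sqrt2=2ts$.

The midpoint of a link has entries $(i+\frac14)g$ and $(i+\frac34)g$, and so it determines the link. All midpoints lie in $(g/4)\mathbb Z^m$. The open balls of radius $g/8$ about them are therefore disjoint.

At every point, a decision is wrong for at least one end of a link. Writing $\phi_\theta$ for the density of $z$, the Bayes error is thus at least
$$\sum_{\text{links}}\int_{\text{ball}}\min(\pi_\theta\phi_\theta,\pi_{\theta'}\phi_{\theta'}).$$

Each ball contains the cylinder along the link whose half-length and radius are both $ts/4$. The component of $z$ orthogonal to the link has the same law under both ends, and lies within that radius with probability tending to one. Put $y=\frac12\log(\pi_\theta/\pi_{\theta'})$. Integration along the link gives

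$$\pi_\theta\{\bar\Phi(t+y/t)-\bar\Phi(5t/4)\}+\pi_{\theta'}\{\bar\Phi(t-y/t)-\bar\Phi(5t/4)\},$$

which by (5) is $\{2+o(1)\}q\sqrt{\pi_\theta\pi_{\theta'}}$.

An edge $\{x,x'\}$ of $\mathcal F_m$ with $|x'|=|x|+1$ corresponds to $m!/2^{|x|}$ links. The sum over links is therefore at least

$$\{1+o(1)\}\sqrt2q\sum_{\text{edges }\{x,x'\}}2u_m(x)u_m(x')=\{1+o(1)\}\sqrt2\lambda_mq.\qquad∎$$

*Proof of Theorem 2.*

For the lower bound, consider independent vectors $z_j\sim N(\theta_j,\sigma^2\mathrm{Id}/r_j)$. In a balanced design, the contrast spaces of the factors are orthogonal. The projection of $y$ on the $j$th of them is determined by the centered marginal means. When $\beta_j$ is the centered version of $\theta_j$, these means have the law of the centered $z_j$. With $\mu=0$, the remaining component of $y$ is independent noise. The data can thus be simulated from the $z_j$, and it suffices to bound procedures that observe the $z_j$.

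Fix $b>3$. Divide the levels of each factor into blocks of size $b$, with at most one smaller block. Put independent priors from Lemma 2 on the blocks, using a point mass for a block of size one. Translate the blocks so that they are at least $g_j$ apart.

The posterior factorizes, so the best probability of finding all the block partitions is the product of the best probabilities for the blocks. By the Proposition, the eigenvalues for the blocks of factor $j$ sum to at least $\lambda_{p_j}-p_j/b\ge(1-3/b)\lambda_{p_j}$. Lemma 2 and concavity give

$$R\ge1-\exp[-\{1-3/b-o(1)\}\tau]\ge\{1-3/b-o(1)\}(1-e^{-\tau}).\tag{6}$$

For the upper bound, the case $\tau\to\infty$ is trivial. By passing to subsequences, assume that $\tau$ is bounded. The variable $W=\hat\sigma^2/\sigma^2$ is independent of the marginal means and has the law of $\chi^2_\nu/\nu$. Given $W$, the decisions for different factors are independent, because each uses only the contrasts of its factor.

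Take $\eta=\nu^{-1/4}$. When $|W-1|\le\eta$, Lemma 1(i) bounds the conditional error probability by

$$1-\exp[-\{1+3/b+o(1)\}\tau]\le\{1+3/b+o(1)\}(1-e^{-\tau}).\tag{7}$$

By Lemma 1(ii), the other values of $W$ contribute at most $C\tau E[e^{CW}1\{|W-1|>\eta\}]$. This is $o(\tau)$ by the Cauchy–Schwarz inequality, since $Ee^{2CW}$ is eventually bounded and $P(|W-1|>\eta)\to0$.

If $\sigma$ is known, (7) holds with $W=1$ and no condition on $\nu$. As $b$ is arbitrary, (6) and (7) prove part (a), and part (b) follows. ∎

*Proof of Theorem 3.*

Drop the subscript $j$, and put $\psi=-f'/f$ and $s=(rI)^{-1/2}$. Call an event *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. Since $t=O(\sqrt{\log n})$, such a complement has probability $o(q)$. Also $h\ge1/r$, so $r^{-1/2}\le\sqrt h\le n^{-\delta}$.

*Normal approximation of the scores.* By (F),
$$f(x-a)\ge f(x)\exp\{a\psi(x)-Ca^2\}.$$
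Integrating shows that $\psi(\varepsilon)$ is centered and sub-Gaussian. Integration by parts gives $E\psi'(\varepsilon)=I$.

Let $S_k=s\sum\psi(\varepsilon_i)$, summed over level $k$. Komlós, Major and Tusnády (1976) show that a centered sum of $r$ independent copies of a variable with an exponential moment can be coupled with a normal variable of the same variance so that their difference exceeds $C\log r+x$ with probability at most $Ce^{-cx}$. Hence there are independent standard normal variables $Z_k$ such that, on an overwhelming event,

$$\max_k|S_k-Z_k|\le C(\log n)^2/\sqrt r.\tag{8}$$

*Lower bound.* Set the effects of the other factors to zero, and use the independent block priors above, absorbing their mean into $\mu$. After translating a block, its parameters satisfy $|\theta_k|/s=O(\sqrt{\log n})$. Under $\theta=0$, Taylor's theorem, Hoeffding's inequality for $\psi'$, and (8) show that the likelihood ratios of the block satisfy

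$$\log L_\theta=\sum_k\Big(\frac{\theta_kZ_k}s-\frac{\theta_k^2}{2s^2}\Big)+o(1)$$

on an overwhelming event, uniformly over the support of the prior.

The Bayes error is $E_0\min_{\mathcal P}\sum\pi_\theta L_\theta$, where the sum is over the $\theta$ whose partition is not $\mathcal P$. The integrand is increasing and homogeneous in the likelihood ratios. The normal likelihood ratios have second moments at most $n^C$, so the exceptional event contributes $o(q)$ to the normal Bayes error. Lemma 2 therefore remains valid for $f$, and so does (6) for this factor.

*Approximation of the score.* Define $\Gamma,\gamma,\alpha$ and $I_N=\alpha^T\gamma$ as in §3.2, with expectations under $f$ replacing averages over residuals. Integration by parts gives $\gamma=E\{B(\varepsilon)\psi(\varepsilon)\}$. Hence

$$I-I_N=\min_a\big[E\{a^TB(\varepsilon)-\psi(\varepsilon)\}^2+\|a\|^2/N\big],\tag{9}$$

and the minimum is attained at $\alpha$.

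Let $M=N^{1/4}$. Multiply $\psi(x)$ by $\chi(x/M)$, where $\chi$ is a fixed smooth function equal to one on $[-1,1]$ and zero outside $[-2,2]$. The product is bounded by $CM$, and its second derivative by $C$.

On $[-\pi N,\pi N]$, its $l$th Fourier coefficient is $O(MN/l^2)$. Truncating the series at $|l|\le N^2$ thus causes a uniform error $O(M/N)$. By Parseval's identity, the squared norm of the coefficients is $O(M^3/N)$. The periodic extension equals $\psi$ on $[-M,M]$ and differs from it by at most $C|x|$ elsewhere. The moment assumption now shows that (9) is $O(N^{-1/4})$. For $\psi_N=\alpha^TB/I_N$, it follows that

$$I_N\to I,\qquad E\{\psi_N(\varepsilon)-\psi(\varepsilon)/I\}^2=O(N^{-1/4}).\tag{10}$$

*Expansion of the adjusted means.* Write $Y\prec x$, or $Y=O_\prec(x)$, if $\|Y\|\le n^ax$ is overwhelming for every $a>0$. The bounds below are uniform over observations and levels. Every fixed power of $N$ is $\prec1$.

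Let $H$ be the least squares projection, whose diagonal entries all equal $h$. Put $w=H\varepsilon$, so that $\hat\varepsilon=\varepsilon-w$. The Marcinkiewicz–Zygmund inequality gives $w_i\prec\sqrt h$. With Hoeffding's inequality, this gives $\hat\Gamma-\Gamma\prec\sqrt h$ and $\hat\gamma-\gamma\prec\sqrt h$. Both inverse matrices have norm at most $N$, so

$$\hat I-I_N\prec\sqrt h,\qquad\hat\alpha/\hat I-\alpha/I_N\prec\sqrt h.\tag{11}$$

Let $\langle\cdot\rangle_k$ denote the average over level $k$. Taylor's theorem gives

$$\langle B(\hat\varepsilon)\rangle_k=\langle B(\varepsilon)\rangle_k-\gamma\langle w\rangle_k-\frac1r\sum_{i\text{ at level }k}\sum_l\{B'(\varepsilon_i)-\gamma\}H_{il}\varepsilon_l+O_\prec(h).$$

The terms with $l=i$ contribute $O_\prec(h)$. The others form a bilinear sum of centered variables with no diagonal. By decoupling (de la Peña, 1992), its moments are bounded, up to constants, by those obtained when the $\varepsilon_l$ are replaced by an independent copy. Two applications of the Marcinkiewicz–Zygmund inequality then show that it is
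$$\prec r^{-1}\Big(\sum_{i\text{ at level }k}\sum_lH_{il}^2\Big)^{1/2}=\sqrt{h/r}\le h.$$

Balance gives $\langle\hat y\rangle_k=\mu+\beta_k+\langle w\rangle_k$. Moreover $\alpha^T\gamma/I_N=1$, and both $\langle w\rangle_k$ and $\langle B(\varepsilon)\rangle_k-EB(\varepsilon)$ are $\prec\sqrt h$. By (11), the adjusted means are therefore

$$z_k=c+\beta_k+\langle\psi_N(\varepsilon)-E\psi_N(\varepsilon)\rangle_k+O_\prec(h),$$

where $c=\mu+\hat\alpha^TEB(\varepsilon)/\hat I$ does not depend on $k$.

By (10), the centered variable $\psi_N(\varepsilon)-E\psi_N(\varepsilon)-\psi(\varepsilon)/I$ has variance $O(N^{-1/4})$. Truncating $\psi(\varepsilon)$ at $N$ makes this variable bounded by a power of $N$. The probability of a change, and the change in its mean, are $O(e^{-cN^2})$ for some $c>0$. Bernstein's inequality now shows that all its level averages are $O(sN^{-1/8}\log n)$ on an overwhelming event.

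Since $h\le Csn^{-\delta}$, equation (8) yields

$$z_k=c+\beta_k+sZ_k+e_k,\qquad\max_k|e_k|=o(s/t),\qquad\hat s^2/s^2=1+o(1),$$

with nonrandom $o(\cdot)$ bounds on an overwhelming event. Lemma 1(i) gives the bound (7) for this factor when $\lambda_pq$ is bounded. That bound is trivial when $\lambda_pq\to\infty$. Combining it with the lower bound, and using that $b$ is arbitrary, proves both parts. ∎

## Appendix B

*The thresholds for four levels.*

The graph $\mathcal F_4$ has vertices $000$, $100$, $010$, $001$ and $101$. Its eigenvalue equations reduce to $\lambda^4-5\lambda^2+2=0$, so $\lambda_4^2=(5+\sqrt{17})/2$. The values in (2) are as follows.

| Spacing | $e^{\ell_i}$ |
|---|---|
| Outer, with the opposite pair separate | $2\lambda_4^2/(\lambda_4^2-2)^2\approx1.39$ |
| Outer, with the opposite pair joined | $8/\lambda_4^2\approx1.75$ |
| Middle | $2/\lambda_4^2\approx0.44$ |

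Relative to the midpoint threshold $g/2$, the rule favors joining an outer pair and discourages joining the middle pair. With $b\ge4$, its worst-case error is asymptotic to $(5+\sqrt{17})^{1/2}\,\bar\Phi(t)\approx3.02\,\bar\Phi(t)$. The midpoint threshold has error asymptotic to $4\bar\Phi(t)$ when the truth consists of two pairs, so it is not asymptotically minimax.
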